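# Tournament Watermarks Can Amplify Speculative Sampling Rejections Exponentially in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel-max watermark and the infinitely deep SynthID watermark both attain maximal watermark strength. We ask whether they are equally compatible with speculative sampling when the watermarked distribution must be reproduced exactly. If the draft and target distributions are at total variation distance $\delta$, Gumbel-max is known to reject a draft with probability at most $2\delta$. We show that SynthID has no such guarantee. With $m$ tournament layers, its worst-case rejection rate is $\delta\cdot\min\{e^m,1/\delta\}^{\Theta(1)}$, up to constant factors. The lower bound holds for a Zipf target on polynomially many tokens and a draft whose logits are all accurate to $O(\delta)$. At maximal strength, we place the worst-case rate between $c\,\delta^{19/20}$ and $200\,\delta^{1/16}$, and the upper bound is independent of the vocabulary size. No change to the drafting rule restores a linear guarantee. Watermarks of equal strength can therefore differ polynomially in their rejection rates.

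## 1 Introduction

A watermark ties each token of a large language model (LLM) to pseudorandom numbers that a detector can recompute (Aaronson, 2023; Dathathri et al., 2024). Speculative sampling speeds up generation by letting a small draft model propose tokens for the target model to verify (Chen et al., 2023; Leviathan et al., 2023). The direct way to combine the two is to watermark both models with one key and verify between the watermarked distributions. This leaves the detector and its power unchanged, but in general it causes more rejections (Hu and Huang, 2024).

He et al. (2026) study this trade-off through a quantitative measure of watermark strength. They prove that Gumbel-max maximizes the measure, and that SynthID does so in the limit of infinitely many layers. They then compare the sampling efficiency of the two decoders numerically, on one pair of ten-token distributions.

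In this work, we ask how far apart the two decoders can be. For Gumbel-max, preserving the watermark at most doubles the rejection rate (Daliri et al., 2025). SynthID is different because each layer reweights the tokens by an amount that depends on the current distribution. A draft error can therefore create further errors in later layers. We know of no earlier result that bounds this effect uniformly in the depth or shows that it can accumulate.

**Contributions.**

- **Bounding the rejection rate.** At total variation distance $\delta$, SynthID rejects with probability at most $200\,\delta^{1/16}$, for every depth and every vocabulary.
- **Breaking the linear guarantee.** On Zipf laws with exponent slightly above one, the ratio of the rejection rate to $\delta$ grows exponentially in the depth until it reaches a power of $1/\delta$. A second construction gives the explicit lower bound $c\,\delta^{19/20}$.
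- **Separating watermarks of equal strength.** Up to a factor of two, the lower bounds apply to every drafting rule. The pseudorandom acceptance of He et al. (2026) thus saves at most a factor of two in rejections for Gumbel-max, but an unbounded factor for SynthID.

**Paper organization.** Section 2 recalls the two watermarks. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 their implications. Related work is in Appendix A and the proofs are in Appendices B–D.

## 2 Preliminaries

Let $P$ and $Q$ be the target and draft distributions on a finite vocabulary. A decoder maps $P$ and a pseudorandom variable $\zeta$ to a distribution $P_\zeta$. It is unbiased if $\mathbb E P_\zeta=P$. As usual, we model $\zeta$ as truly random. The watermark strength $\mathbb E\,D_{\rm KL}(P_\zeta\|P)$ of an unbiased decoder is maximal exactly when $P_\zeta$ is almost surely a point mass (He et al., 2026, Thm. 3.2). The letters $c,C$ denote positive absolute constants that may change from line to line.

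**Gumbel-max watermark.** Here $\zeta=(U_w)$ consists of independent uniform variables, and $P_\zeta$ is the point mass at the maximizer of $(\log U_w)/P_w$.

**SynthID watermark.** We use the two-candidate version with fair bits. A layer draws independent bits $g_w$ and applies
$$\mathcal T_g(P)_w=P_w\,(a+g_w),\qquad a=\sum_{w:\,g_w=0}P_w. \tag{1}$$
Write $\varepsilon_w=2g_w-1$ and $\Sigma_P=\operatorname{diag}(P)-PP^\top$. Then
$$a=\tfrac12-\tfrac12\langle P,\varepsilon\rangle,\qquad \mathcal T_g(P)=P+\tfrac12\Sigma_P\,\varepsilon .$$
Let $P_m$ and $Q_m$ be the results of applying the same $m$ independent layers to $P$ and $Q$. Both are martingales in $m$. They converge almost surely to point masses $P_\infty$ and $Q_\infty$ (He et al., 2026, Thm. 3.3).

**Speculative sampling.** If a draft from $Q_\zeta$ must be corrected to a sample from $P_\zeta$ for every $\zeta$, the smallest possible rejection probability is $\mathbb E\,\mathrm{TV}(P_\zeta,Q_\zeta)$. Speculative sampling attains it (He et al., 2026, Lemma 3.1).

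**A linear guarantee.** For Gumbel-max and $\mathrm{TV}(P,Q)=\delta$, Daliri et al. (2025, Thm. 3) prove
$$\mathbb E\,\mathrm{TV}(P_\zeta,Q_\zeta)\le \frac{2\delta}{1+\delta}. \tag{2}$$

## 3 Bounding the Rejection Rate

### 3.1 Rejection Rate of a Tournament

**Definition 3.1.** For $0\le m\le\infty$, the rejection rate of SynthID is
$$\mathsf{Rej}_m(P,Q)=\mathbb E\,\mathrm{TV}(P_m,Q_m).$$
The worst-case rate $\mathsf{Rej}^*_m(\delta)$ is its supremum over all finite vocabularies and all pairs with $\mathrm{TV}(P,Q)\le\delta$.

The function $\mathsf{Rej}_m$ is a metric and is invariant under relabeling the tokens. Since $P_m-Q_m$ is a bounded martingale, $\mathsf{Rej}_m$ increases from $\mathrm{TV}$ to $\mathsf{Rej}_\infty$. The Markov property gives $\mathsf{Rej}_\infty(P,Q)=\mathbb E\,\mathsf{Rej}_\infty(P_n,Q_n)$ for every $n$.

**Lemma 3.1 (One layer).** *A layer multiplies total variation distance by at most $3$ for every $g$, and by at most $5/4$ in expectation.*

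### 3.2 A Bound for All Depths and Vocabularies

Lemma 3.1 says nothing as $m\to\infty$, and maximal strength alone gives no guarantee. For example, inverse transform sampling in a fixed token order has maximal strength. It always selects different tokens from the uniform laws on $\{1,\dots,k\}$ and $\{2,\dots,k+1\}$, although their distance is $1/k$. Our first theorem rules out such behavior for SynthID.

**Theorem 3.1 (Hölder bound).** *If $\mathrm{TV}(P,Q)\le\delta$, then for every $m\le\infty$,*
$$\mathsf{Rej}_m(P,Q)\le\min\big\{(5/4)^m\,\delta,\ 200\,\delta^{1/16}\big\}.$$

The proof corrects the squared Hellinger distance by a Euclidean term. The corrected distance can grow only at a rate proportional to the rate at which the tournament settles on a winner.

## 4 Breaking the Linear Guarantee

### 4.1 Exponential Amplification on Zipf Laws

**Motivation.** The following informal picture guides the proofs. A layer favors tokens with $g_w=1$ by the factor $(1+a)/a$. If the two models disagree on one heavy token, they have different values of $a$, and so they reweight every light token differently. The light tokens keep this error after the heavy token has lost. When one of them later becomes heavy, it passes its error on in the same way.

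The error passed on is a martingale transform, and such transforms are unbounded on $L^1$ (see Burkholder, 1966). The gain per generation can therefore outweigh the chance that the tournament ends. A Zipf law supplies a steady stream of new heavy tokens.

**Theorem 4.1 (Exponential amplification).** *There are absolute constants $s_0\in(1,2)$ and $c>0$ with the following property. Let $1<s<s_0$, $0<\delta\le1/2$ and $k\ge\delta^{-2/(s-1)}$. On $\{1,\dots,k\}$, set*
$$P_w\propto w^{-s},\qquad Q_w\propto w^{-s}\big(1+(-1)^w\delta\big).$$
*Then $\mathrm{TV}(P,Q)\le\delta$, and for every $m\le\infty$,*
$$\mathsf{Rej}_m(P,Q)\ge c\,\delta\,\min\{e^m,1/\delta\}^{\gamma},\qquad \gamma=\frac{s-1}{700\,s}.$$

Thus depth $\log(1/\delta)$ and a vocabulary of size polynomial in $1/\delta$ already produce a polynomial loss.

### 4.2 An Explicit Exponent

The constant $s_0$ from our proof is very close to one, so $\gamma$ is small. Allowing larger vocabularies gives an explicit exponent, and the construction works from any starting pair. It splits each token into variants, in proportions on which the two models agree. This operation preserves total variation distance and all likelihood ratios.

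**Theorem 4.2 (Amplification by splitting).** *For any distributions $p,q$ on a finite set, there is a distribution $u$ on another finite set such that*
$$\mathsf{Rej}_\infty(p\otimes u,\ q\otimes u)\ge c\,\mathrm{TV}(p,q)^{19/20}.$$

## 5 Implications for the Trade-off

**Worst-case efficiency.** The three theorems combine as follows.

**Corollary 5.1.** *There is an absolute constant $\gamma>0$ such that, for all $m\le\infty$ and $0<\delta\le1/2$,*
$$c\,\min\{e^m,1/\delta\}^{\gamma}\le\frac{\mathsf{Rej}^*_m(\delta)}{\delta}\le200\,\min\{e^m,1/\delta\}^{15/16}.$$
*Moreover, $c\,\delta^{19/20}\le\mathsf{Rej}^*_\infty(\delta)\le200\,\delta^{1/16}$.*

**Other drafting rules do not help.** Suppose the drafter proposes from an arbitrary distribution $D_\zeta$ computed from $Q$ and the key, and verification reproduces the target's SynthID distribution. By the triangle inequality,
$$\mathbb E\,\mathrm{TV}(D_\zeta,P_m)+\mathbb E\,\mathrm{TV}(D_\zeta,Q_m)\ge\mathsf{Rej}_m(P,Q).$$
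Both $P$ and $Q$ are possible targets within distance $\delta$ of the draft model. For one of them, the rejection rate is at least half of our lower bound.

**The value of pseudorandom acceptance.** The algorithm of He et al. (2026) gives up exact reproduction of $P_\zeta$ and rejects with probability $\mathrm{TV}(P,Q)$. By (2), this reduces rejections by at most a factor of two for Gumbel-max. For SynthID at maximal strength, the factor can be as large as $c\,\delta^{-1/20}$.

## 6 Conclusion

We showed that the SynthID decoder is Hölder continuous in total variation, uniformly over depths and vocabularies, but is not uniformly Lipschitz. Its worst-case amplification of small draft errors is exponential in the depth. Watermark strength does not register this difference from Gumbel-max.

Several questions remain. First, the exponents $1/16$ and $19/20$ do not match, and we have not determined the optimal one. Second, our lower bounds are asymptotic and do not quantify the loss for deployed models at $m=30$. Finally, both constructions need a growing vocabulary. We do not know whether top-$k$ truncation gives a linear guarantee at all depths, with a constant depending on $k$.

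## Appendix A: Related Work

**Speculative sampling with watermarks.** Verification between watermarked distributions appears in Hu and Huang (2024), Dathathri et al. (2024) and Li et al. (2026). He et al. (2026) and Sander et al. (2026) recover the unwatermarked acceptance rate by changing the joint law of token and key. Liu et al. (2026) use several drafts. For deterministic decoders, exact preservation is a correlated sampling problem, for which (2) is the best possible worst-case guarantee (Bavarian et al., 2020).

**Deep tournaments.** Earlier analyses follow a single distribution through the layers. They establish decreasing entropy (Dathathri et al., 2024; Chen et al., 2026), convergence to a point mass (He et al., 2026), and a geometric rate of convergence (arXiv:2612.22262). Our results concern the joint evolution of two distributions.

**Techniques.** The persistence of power-law profiles under independent multiplicative noise is familiar from Ruzmaikina and Aizenman (2005). Our multipliers depend on the configuration, so we prove a pathwise version. The exponential supermartingale in Appendix D is in the style of de la Peña (1999). The reduction to symmetric Bernoulli pairs follows an idea used by Kontorovich (2025).

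## Appendix B: Proofs for Section 3

Let $v=P-Q$, and let $a$ and $\tilde a$ be the values in (1) for $P$ and $Q$. Then $a-\tilde a=-\frac12\langle v,\varepsilon\rangle$. A prime denotes the value after one layer.

### B.1 Proof of Lemma 3.1

We have $v'_w=v_w(a+g_w)+Q_w(a-\tilde a)$, which gives $\|v'\|_1\le3\|v\|_1$. Since $\mathbb E(a+g_w)=1$, it also gives $\mathbb E\|v'\|_1\le\|v\|_1+\mathbb E|a-\tilde a|$.

Split $\langle v,\varepsilon\rangle=X+Y$ according to the sign of $v_w$. The variables $X,Y$ are independent, symmetric and bounded by $\|v\|_1/2$. Hence $\mathbb E|X+Y|=\mathbb E\max\{|X|,|Y|\}\le\|v\|_1/2$, and $\mathbb E|a-\tilde a|\le\|v\|_1/4$. ∎

### B.2 Proof of Theorem 3.1

The first bound follows from Lemma 3.1. For the second, it suffices to take $m=\infty$. Put $R=(P+Q)/2$, $\Sigma=\Sigma_R$, and
$$D=1-\sum_w\sqrt{P_wQ_w},\qquad \tilde D=D-\tfrac3{16}\|v\|_2^2,\qquad\psi=1-\|R\|_2^2 .$$

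**Growth of $D$.** Since $\mathbb E(a+g_w)=\mathbb E(\tilde a+g_w)=1$,
$$\mathbb ED'-D=\tfrac12\,\mathbb E\sum_w\sqrt{P_wQ_w}\,\big(\sqrt{a+g_w}-\sqrt{\tilde a+g_w}\big)^2 .$$
Tokens with $g_w=0$ contribute at most $\sqrt{a\tilde a}\,(\sqrt a-\sqrt{\tilde a})^2\le(a-\tilde a)^2/4$ to the sum. The other tokens contribute at most $(1-\frac{a+\tilde a}2)(a-\tilde a)^2/4$. Flipping all bits sends $(a,\tilde a)$ to $(1-a,1-\tilde a)$. Averaging over this flip gives
$$\mathbb ED'\le D+\tfrac3{16}\,\mathbb E(a-\tilde a)^2=D+\tfrac3{64}\|v\|_2^2 .$$

**The correction.** We have $\Sigma_P-\Sigma_Q=\operatorname{diag}(v)-vR^\top-Rv^\top$. By Cauchy–Schwarz,
$$\|\Sigma_P-\Sigma_Q\|_F^2=\|v\|_2^2-4\sum_wR_wv_w^2+2\|v\|_2^2\|R\|_2^2+2\langle v,R\rangle^2\ge\|v\|_2^2-4v^\top\Sigma v .$$
Thus $\mathbb E\|v'\|_2^2\ge\frac54\|v\|_2^2-v^\top\Sigma v$, and
$$\mathbb E\tilde D'\le\tilde D+\tfrac3{16}\,v^\top\Sigma v. \tag{3}$$

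**Comparison of the two distances.** We have $\sum_wv_w=0$ and $\sum_wv_w^2/R_w\le8D$, so Cauchy–Schwarz gives $vv^\top\preceq8D\,\Sigma$. Consequently,
$$v^\top\Sigma v\le8D\|\Sigma\|_F^2,\qquad\|v\|_2^2\le8D\|\Sigma\|_F .$$
Also $\|\Sigma\|_F^2=\|R\|_2^2-2\sum_wR_w^3+\|R\|_2^4\le\psi(1-\psi)$, because $\sum_wR_w^3\ge\|R\|_2^4$. Therefore
$$\tilde D\ge D\Big(1-\tfrac32\sqrt{\psi(1-\psi)}\Big)\ge D\max\{\tfrac14,\tfrac7{16}\psi\}. \tag{4}$$

**A supermartingale.** If $\psi=0$, then $P$ and $Q$ are the same point mass and remain so. Otherwise let $\lambda=\|\Sigma\|_F^2/\psi$. By (3) and (4),
$$\mathbb E\tilde D'\le\tilde D\,(1+\tfrac{24}7\lambda).$$
Next, $R'=R+\frac12\bar\Sigma\varepsilon$, where $\bar\Sigma=\Sigma-\frac14vv^\top\succeq(1-2D)\Sigma$. When $D\le1/50$, this gives
$$\mathbb E\psi'=\psi-\tfrac14\|\bar\Sigma\|_F^2\le\psi\,(1-0.23\lambda).$$
Since $24/7<15\cdot0.23$, Hölder's inequality shows that $\Phi=\tilde D^{1/16}\psi^{15/16}$ is a supermartingale until $D$ first exceeds $1/50$.

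At that time $\Phi\ge1/200$, by (4) and $\psi\ge\frac12(1-\langle P,Q\rangle)\ge D/2$. If $P_\infty\ne Q_\infty$, then $D$ tends to one, so that time is finite. Initially $\Phi\le D^{1/16}\le\delta^{1/16}$. Optional stopping gives $\mathsf{Rej}_\infty(P,Q)\le200\,\delta^{1/16}$. ∎

## Appendix C: Proof of Theorem 4.1

Put $\beta=1-1/s$, $L=1/\beta$, $T=\lceil216L\rceil$ and $x_*=L^{-20}$. Throughout, $L$ is sufficiently large. The constants $c,C$ do not depend on $L$, and $o(1)$ refers to $L\to\infty$. We first work with infinitely many tokens and an infinitesimal draft error.

### C.1 The linearized process

Let $P_0(w)=w^{-s}/Z$ for $w\ge1$, where $1\le(s-1)Z\le s$. Let $f_0(w)$ be $(-1)^w$ minus its mean under $P_0$. The step from time $t$ to time $t+1$ uses bits $g_t$, signs $\varepsilon_t$, and the value $a_t$ from (1), which is almost surely positive. We write $\mathbb E_t$ for expectation given the earlier layers.

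The derivative of $P_t$ in the direction $v_0=P_0f_0$ is $v_t=P_tf_t$, where
$$f_{t+1}(w)=f_t(w)+\frac{b_t}{a_t+g_{t,w}},\qquad b_t=-\tfrac12\langle v_t,\varepsilon_t\rangle .$$
It satisfies $\sum_wv_t(w)=0$. Set
$$\sigma_t^2=1+\sum_{r<t}b_r^2,\qquad H_t=2+\sum_{r<t}|b_r|/a_r .$$

We compare the profile
$$\nu_t(x,y)=\sum_wP_t(w)\,\mathbf 1\{P_t(w)\le x,\ f_t(w)\le y\}$$
with a product $\kappa_tx^\beta F_t(y)$, where $F_t$ is a distribution function. Let $\kappa_0=Z^{\beta-1}/(s-1)$, let $F_0$ be uniform on the two values of $f_0$, and define
$$\kappa_{t+1}F_{t+1}(y)=\frac{\kappa_t}2\sum_{g\in\{0,1\}}(a_t+g)^{1-\beta}F_t\Big(y-\frac{b_t}{a_t+g}\Big). \tag{5}$$
The values of $f_t$ and the support of $F_t$ lie in $[-H_t,H_t]$. Let $\bar f_t$ be the mean of $F_t$. The approximation error and the noise of a layer are measured by
$$K_t=\sup_{x>0,\,y}x^{-1/4}\big|\nu_t(x,y)-\kappa_tx^\beta F_t(y)\big|,$$
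$$N_t=\sup_{x>0,\,y}x^{-1/4}\Big|\sum_wP_t(w)\,\varepsilon_{t,w}\,\mathbf 1\{P_t(w)\le x,\ f_t(w)\le y\}\Big|.$$
Call time $t$ *regular* if
$$\text{(R1)}\quad K_t\le L\ \text{ and }\ |\kappa_t-1|\le L^{-0.9},\qquad\qquad\text{(R2)}\quad H_t\le L^{0.7}\sigma_t .$$

**Lemma C.1.** *Time $0$ is regular. For all $t$, $\mathbb E_tN_t\le C$ and $\mathbb E_tK_{t+1}\le0.98K_t+C$.*

*Proof.* We have $\kappa_0=1+O(L^{-1}\log L)$. For $x\le1/Z$, comparing the sum over each parity class with an integral bounds $|\nu_0-\kappa_0x^\beta F_0|$ by $2x$. Larger values of $x$ contribute at most $CZ^{1/4}\le CL^{1/4}$ to $K_0$. Thus time $0$ is regular.

At most $2^{j+1}$ tokens have mass in $(2^{-j-1},2^{-j}]$, and their masses have Euclidean norm at most $2^{-j/2}$. The conditions in $N_t$ select at most $(2^{j+1}+1)^2$ different subsets of these tokens. By the sub-Gaussian maximal inequality, the largest absolute signed sum over these subsets has mean at most $C\sqrt{j+1}\,2^{-j/2}$. These tokens count only when $x>2^{-j-1}$, so
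$$\mathbb E_tN_t\le C\sum_{j\ge0}\sqrt{j+1}\,2^{-j/4}\le C.$$

Finally, split $\nu_{t+1}$ according to the new bit, and write $\mathbf 1\{g_{t,w}=g\}=\frac12(1\pm\varepsilon_{t,w})$. Comparison with (5) gives
$$K_{t+1}\le\tfrac12\big(a_t^{3/4}+(1+a_t)^{3/4}\big)(K_t+N_t).$$
The prefactor is at most $2$. It is concave in $a_t$, so its mean is at most its value at $1/2$, which is below $0.98$. ∎

**Lemma C.2.** *Under (R1), $|\bar f_t|\le CL^{-0.9}H_t$. At a regular time there is a set $A$ of tokens, each of mass above $e^{-L}$, such that $v_t(A)\ge c_1\sigma_t$. Here $c_1\in(0,1)$ is an absolute constant.*

*Proof.* For $h(y)=y$ or $h(y)=y_+$, integration by parts gives
$$\Big|\sum_{w:\,P_t(w)\le x}P_t(w)\,h(f_t(w))-\kappa_tx^\beta\!\int h\,dF_t\Big|\le3H_tK_tx^{1/4}. \tag{6}$$
Note that $x_*^\beta=1-O(L^{-1}\log L)$. Under (R1), the tokens heavier than $x_*$ therefore have total mass at most $2L^{-0.9}$. The first claim follows from $\sum_wv_t(w)=0$ and (6) with $h(y)=y$ and $x=x_*$.

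By (5), $F_t$ is the law of a sum of independent two-valued variables. The initial variable has mean absolute deviation one. The variable added at step $r$ has values at distance $|b_r|/(a_r(1+a_r))$, and the rarer value has probability at least $a_r/3$. Its mean absolute deviation is thus at least $|b_r|/6$.

For independent centered $X_i$, the Marcinkiewicz–Zygmund and Jensen inequalities give $\mathbb E|\sum X_i|\ge c\,(\sum(\mathbb E|X_i|)^2)^{1/2}$. Hence $\int y_+\,dF_t\ge c\sigma_t-|\bar f_t|$. At a regular time, $|\bar f_t|=o(1)\sigma_t$. Take
$$A=\{w:\ e^{-L}<P_t(w)\le x_*,\ f_t(w)>0\}$$
and apply (6) with $h(y)=y_+$ at both endpoints. The claim follows because $\kappa_t(x_*^\beta-e^{-1})\ge1/2$ and the error is at most $6L^{-4}H_t$. ∎

### C.2 One cycle

Condition on the history up to a regular time, and call that time $0$. By homogeneity, rescale the perturbation so that $\sigma_0=1$. All estimates below are uniform over such histories. Let $A$ be given by Lemma C.2, and put
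$$d_t=\prod_{r<t}(a_r+\tfrac12),\qquad S^2=\sum_{t<T}b_t^2 .$$
The process $d_t$ is a positive martingale. Define $\hat{\mathbb P}=d_T\cdot\mathbb P$. Under $\hat{\mathbb P}$, each layer has conditional density $a_t+\frac12\in[\frac12,\frac32]$. Dividing any $\mathbb P$-martingale by $d_t$ gives a $\hat{\mathbb P}$-martingale.

**Lemma C.3.** *There is an event $\mathcal G$ with $\hat{\mathbb P}(\mathcal G)=1-o(1)$ on which (R1) holds at time $T$, and*
$$d_T\le C,\qquad\min_{t<T}a_t\ge L^{-0.1},\qquad P_T(A)/d_T\le e^{-L}.$$

*Proof.* By (5), each step multiplies $\kappa_t/d_t$ by a number in $[2^{-\beta},2^\beta]$. Thus $c\,d_t\le\kappa_t\le Cd_t$ for $t\le T$. Taking $x=(1+K_t)^{-4}$ and $y$ large in the definition of $K_t$ gives
$$\kappa_t\le2(1+K_t)^{4\beta}. \tag{7}$$
Lemma C.1 gives $\mathbb EK_T\le C$, so $\mathbb Ed_T^2\le C$. Hence events of $\mathbb P$-probability $o(1)$ also have $\hat{\mathbb P}$-probability $o(1)$.

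By Lemma C.1, Markov's inequality and a union bound, we may therefore assume that $K_T\le L$ and that $K_t,N_t\le L^3$ for all $t<T$. Then $d_T\le C$ by (7). The maximal inequality for the $\hat{\mathbb P}$-martingale $1/d_t$ lets us assume $\min_td_t\ge L^{-0.01}$. Counting only tokens of mass at most $x_*$, we obtain
$$a_t\ge\tfrac12\big(\kappa_tx_*^\beta-(K_t+N_t)x_*^{1/4}\big)\ge L^{-0.1}.$$

Each step multiplies $P_t(w)/d_t$ by $1+z$, where $z=\varepsilon_{t,w}/(2a_t+1)$. Here $\hat{\mathbb E}_tz=0$ and $1/3\le|z|\le1$. We have $\sqrt{1+z}\le1+z/2-z^2/12$ on this range. So if $B$ is a set chosen at time $r$ whose tokens all have mass above $x$, then
$$\hat{\mathbb E}_r\sqrt{P_{r+n}(B)\,d_r/d_{r+n}}\le e^{-n/108}\sum_{w\in B}\sqrt{P_r(w)}\le x^{-1/2}e^{-n/108}. \tag{8}$$
With $B=A$, $r=0$ and $n=T$, Markov's inequality gives the claim about $A$.

It remains to control $\kappa_T$. Let $n=\lceil1500\log L\rceil$ and $r=T-n$. A mass at most doubles in one step. Hence every token heavier than $x_*$ at time $T$ belongs to one of the sets
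$$B_1=\{w:P_r(w)>x_*\},\qquad B_2=\{w:2^{-n}x_*<P_r(w)\le x_*\}.$$
For $B_1$, the right side of (8) is at most $L^{-3}$. When $K_r\le L^3$, the profile estimate gives $P_r(B_2)\le CL^{-1}\log L$. Moreover, $P_t(B_2)/d_t$ is a $\hat{\mathbb P}$-martingale for $t\ge r$.

Thus $P_T(B_1\cup B_2)\,d_r/d_T\le L^{-0.95}$ with $\hat{\mathbb P}$-probability $1-o(1)$. The tokens heavier than $x_*$ at time $T$ then have total mass $O(L^{-0.94})$. Together with $K_T\le L$, this gives $|\kappa_T-1|\le L^{-0.9}$. ∎

**Lemma C.4.** *For all sufficiently large $L$, $\ \mathbb E\big[\sigma_T\,\mathbf 1\{T\text{ is regular}\}\big]\ge2\sigma_0$.*

*Proof.* Let $u_t=\|v_t\|_2$ and $V=\sum_{t<T}u_t^2$. Consider the $\hat{\mathbb P}$-martingales
$$M_t=\sum_{r<t}\frac{b_r}{a_r+1/2},\qquad Y_t=\frac{v_t(A)}{d_t}.$$
We have $M_0=0$, $Y_0\ge c_1$, and
$$Y_{t+1}-Y_t=\frac{\sum_w\big(\mathbf 1_A(w)-P_t(A)\big)\,v_t(w)\,\varepsilon_{t,w}}{d_t\,(2a_t+1)} .$$
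The increments of $M$ and $Y$ have conditional variances at most $u_t^2/2$ and $u_t^2/(2d_t^2)$, respectively.

**Step 1: both martingales end near zero.** On $\mathcal G$, Cauchy–Schwarz gives
$$H_T\le L^{0.7}+L^{0.1}\sqrt T\,S\le L^{0.7}(1+S/2). \tag{9}$$
Also on $\mathcal G$, equation (5) gives
$$\bar f_{t+1}-\bar f_t=b_t\,\frac{a_t^{-\beta}+(1+a_t)^{-\beta}}{a_t^{1-\beta}+(1+a_t)^{1-\beta}}=\frac{b_t}{a_t+1/2}+O\big(|b_t|L^{-1}\log L\big).$$
Sum over $t$, and apply Lemma C.2 at times $0$ and $T$. Using also $|Y_T|\le e^{-L}H_T$, we obtain
$$|M_T|+|Y_T|\le CL^{-0.2}(1+S)\quad\text{on }\mathcal G .$$

For fixed $\rho>0$, let $\tau_\rho$ be the first $t<T$ with $\sum_{r\le t}u_r^2\ge\rho^2$, or $T$ if there is none. This is a stopping time, and $\{\tau_\rho=T\}=\{V<\rho^2\}$. Since $\hat{\mathbb E}\sum_{t<\tau_\rho}b_t^2\le\rho^2$, it follows that
$$(|M_T|+|Y_T|)\,\mathbf 1\{V<\rho^2\}\to0\quad\text{in }\hat{\mathbb P}\text{-probability}. \tag{10}$$

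**Step 2: comparing $V$ and $S$.** The Paley–Zygmund inequality for Rademacher sums gives $\hat{\mathbb E}_t\min\{b_t^2,\rho^2\}\ge c\min\{u_t^2,\rho^2\}$. Sum this over all $t<T$ with $\sum_{r<t}b_r^2<\rho^2$, and take expectations. The terms $\min\{b_t^2,\rho^2\}$ add up to at most $2\min\{S^2,\rho^2\}$. Indices are omitted only if $S\ge\rho$. Hence
$$W(\rho):=\hat{\mathbb E}\min\{V,\rho^2\}\le C\,\hat{\mathbb E}\min\{S^2,\rho^2\}. \tag{11}$$

**Step 3: $S$ is not small.** Let $\theta=c_1/12$. Stop $Y$ at $\tau_\theta$, or earlier if $d_t\le1/4$. The stopped value has variance at most $8\theta^2$, so it is below $c_1/2$ with $\hat{\mathbb P}$-probability at most $1/4$. Also $\hat{\mathbb P}(\min_td_t\le1/4)\le1/4$. By (10),
$$\hat{\mathbb P}(V<\theta^2)\le1/2+o(1).$$
Now (11) yields an absolute constant $c_2>0$ with $\hat{\mathbb P}(S>c_2)\ge c_2$.

**Step 4: $S$ has a heavy tail.** Fix $\rho\ge1$ and put $\tau=\tau_\rho$. We claim that $W(\rho)\ge c\rho-o(1)$, with $c$ independent of $\rho$. This is immediate if $\hat{\mathbb P}(\tau<T)\ge c_2/2$.

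Otherwise, the square function of $M$ stopped at $\tau$ exceeds $2c_2/3$ with probability at least $c_2/2$. The square function of a martingale exceeds $\lambda$ with probability at most $3/\lambda$ times the martingale's $L^1$ norm (Burkholder, 1973). Hence $\hat{\mathbb E}|M_\tau|\ge c_2^2/9$.

On the other hand, $\hat{\mathbb E}M_\tau^2\le W(\rho)\le\rho^2$ and $\hat{\mathbb P}(\tau<T)\le W(\rho)/\rho^2$. By (10) and this $L^2$ bound, the event $\{\tau=T\}$ contributes $o(1)$ to $\hat{\mathbb E}|M_\tau|$. Cauchy–Schwarz on its complement gives
$$\hat{\mathbb E}|M_\tau|\le o(1)+W(\rho)/\rho,$$
which proves the claim.

**Step 5: summing over scales.** For every fixed $J$,
$$\sum_{j=1}^J2^{-j}\min\{S^2,4^j\}\le4\min\{S,2^J\}.$$
Steps 2 and 4 therefore give $\hat{\mathbb E}\min\{S,2^J\}\ge cJ-o(1)$. On $\mathcal G\cap\{S\ge2\}$, time $T$ is regular, by (9) and $\sigma_T\ge S$. Since $d_T\le C$ on this event,
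$$\mathbb E\big[\sigma_T\mathbf 1\{T\text{ is regular}\}\big]\ge C^{-1}\,\hat{\mathbb E}\big[\min\{S,2^J\}\,\mathbf 1_{\mathcal G}\,\mathbf 1\{S\ge2\}\big]\ge C^{-1}\big(cJ-2-o(1)\big).$$
Choose $J$ large, and then $L$ large. ∎

### C.3 Finite error and finite vocabulary

Return to the original time index. Iterating Lemma C.4 and applying Lemma C.2 gives
$$\mathbb E\|v_{jT}\|_1\ge c_12^j\qquad(j\ge0).$$

The untruncated draft distribution is $P_0+\delta'v_0$, where $\delta\le\delta'\le2\delta$ and $\|v_0\|_1\le1$. Let $\Delta_t$ be its difference from the untruncated target after $t$ layers. By Lemma 3.1, whose proof also applies to countable vocabularies, $\|\Delta_t\|_1\le3^t\delta'$. The map (1) is quadratic and its derivative has $\ell_1$ norm at most $3$, so
$$\|\Delta_{t+1}-\delta'v_{t+1}\|_1\le3\|\Delta_t-\delta'v_t\|_1+\|\Delta_t\|_1^2 .$$
By induction, $\|\Delta_t-\delta'v_t\|_1\le9^t\delta'^2$.

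Conditioning on the first $k$ tokens moves the target by at most $k^{1-s}\le\delta^2$ in total variation, and the draft by at most $3\delta^2$. For the pair in the theorem, Lemma 3.1 now gives
$$\mathsf{Rej}_{jT}(P,Q)\ge\tfrac12c_12^j\delta-6\cdot9^{jT}\delta^2 .$$
If $\delta\le c_1/24$, take the largest $j$ with $jT\le m$ and $9^{jT}\delta\le c_1/24$. Then $\mathsf{Rej}_m(P,Q)\ge c_12^j\delta/4$. The stated bound follows because $\log2/(T\log9)\ge\beta/700$.

Finally, let $\chi=\sum_{w\le k}(-1)^wP_w$, which lies in $[-4/5,0]$. Then
$$\mathrm{TV}(P,Q)=\frac{\delta(1-\chi^2)}{2(1+\delta\chi)}\in[\delta/6,\ \delta].$$
This proves the bound on the distance. Since $\mathsf{Rej}_m\ge\mathrm{TV}$, it also covers the case $\delta>c_1/24$. ∎

## Appendix D: Proof of Theorem 4.2

Put $\alpha=19/20$. We use groups of variants with widely separated sizes, so that the groups compete one at a time. The notation of this appendix is independent of Appendix C.

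### D.1 The size of a pair

Say that $(p,q)$ has *size* $\sigma$ if one Markov kernel maps $p$ and $q$ to the laws $2^{-n}\prod_i(1+h_ix_i)$ and $2^{-n}\prod_i(1-h_ix_i)$ on $\{\pm1\}^n$, for some $n$ and some $h$ with $\|h\|_2=\sigma$. Adding noise shows that the pair then has every smaller size. Squared sizes add under products.

The total variation distance of these two product laws is the $L^1$ norm of the odd part of $\prod_i(1+h_ix_i)$. The linear part has $L^1$ norm at least $\sigma/\sqrt2$ (Szarek, 1976). The rest has squared $L^2$ norm at most $\sinh(\sigma^2)-\sigma^2$. Hence
$$\mathrm{TV}(p,q)\ge\tfrac23\sigma\qquad\text{if }(p,q)\text{ has size }\sigma\le\tfrac1{10}. \tag{12}$$

Two Bernoulli laws with means satisfying $\pi+\tilde\pi\le1$ have size $|\pi-\tilde\pi|/(2-\pi-\tilde\pi)$. To see this, keep each one, and keep each zero with probability $1/(2-\pi-\tilde\pi)$, changing it to a one otherwise. We use two consequences:

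- Every pair has size $\mathrm{TV}(p,q)/2$.
- For $a,\tilde a\in[0,1]$, the Bernoulli laws with means $a/(2a+1)$ and $\tilde a/(2\tilde a+1)$ have size $|a-\tilde a|/12$.

### D.2 One group against a balanced background

Let $p,q$ be distributions on a finite set $A$. Start with masses $P_0=\mu p$ and $Q_0=\mu q$ on $A$. The remaining masses $d_t=1-P_t(A)$ and $\tilde d_t=1-Q_t(A)$ form a background that every layer splits exactly in half. That is, (1) is applied with
$$a_t=\sum_{w\in A:\,g_{t,w}=0}P_t(w)+\tfrac12d_t,\qquad d_{t+1}=d_t\,(a_t+\tfrac12),$$
and likewise with $\tilde a_t$ and $\tilde d_t$ for $Q$.

All these masses are bounded martingales. The increment of $d_t$ has conditional variance at least $d_t^2(1-d_t)^2/(4|A|)$. Thus $d_\infty\in\{0,1\}$, and the same holds for $\tilde d_\infty$. Put
$$h_t=|a_t-\tilde a_t|/12,\qquad S^2=\sum_{t\ge0}h_t^2,\qquad\mathcal B=\{d_\infty=\tilde d_\infty=1\}.$$

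Define
$$\Psi(\sigma)=c_0\int_1^\infty(1-e^{-z\sigma^2})\,z^{-1-\alpha/2}dz,\qquad I(\sigma)=\frac\sigma9\int_1^\infty e^{-z\sigma^2}z^{-(1+\alpha)/2}dz .$$
We have $\Psi(\sigma)\le c_0\frac2\alpha\Gamma(1-\frac\alpha2)\sigma^\alpha\le4c_0\sigma^\alpha$. As $\sigma\to0$, $I(\sigma)/\sigma^\alpha\to\Gamma(1/40)/9>4.3$. Fix $\sigma_*\le1/10$ such that $I(\sigma)\ge4.2\,\sigma^\alpha$ on $(0,\sigma_*]$. Then fix $c_0>0$ such that $\Psi(\infty)\le\frac23\sigma_*$.

**Lemma D.1.** *For every $\sigma_1>0$ there is $\mu\in(0,1)$ such that every pair of size $\sigma\in[\sigma_1,\sigma_*]$, on any finite set $A$, satisfies*
$$\mathbb P(d_\infty\ne\tilde d_\infty)+\mathbb E\big[\mathbf 1_{\mathcal B}\,\Psi\big(\sqrt{\sigma^2+S^2}\big)\big]\ge\Psi(\sigma).$$

*Proof.* Let $\eta=\sqrt\mu$ be small. Let $\tau$ be the first time with $P_t(A)+Q_t(A)\ge\eta$, and use limiting values when $\tau=\infty$. At time $\tau$ this sum is at most $2\eta$. Put $X=|d_\tau-\tilde d_\tau|\le2\eta$.

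**Step 1: the background masses separate.** Let $A^+=\{p>q\}$, $A^-=A\setminus A^+$, $v_t=P_t-Q_t$, and $x_t^\pm=P_t(A^\pm)+Q_t(A^\pm)$. For $B\subseteq A$,
$$P_{t+1}(B)-P_t(B)=\tfrac12\sum_{w\in A}P_t(w)\big(\mathbf 1_B(w)-P_t(B)\big)\varepsilon_{t,w},$$
and likewise for $Q$. Each $\varepsilon_{t,w}$ therefore enters the increments of $x^+$ and $x^-$ with opposite signs. So $x_t^+x_t^-$ is a supermartingale, with initial value at most $\mu^2$.

If $\tau=\infty$, both $x_\tau^\pm$ vanish. Otherwise $\min_\pm x^\pm_\tau\le2x_\tau^+x_\tau^-/\eta$. Hence $\mathbb E\min_\pm x^\pm_\tau\le2\mu\eta$. Now
$$X\ge v_\tau(A^+)-v_\tau(A^-)-2\min_\pm x_\tau^\pm,$$
so optional stopping and (12) give
$$\mathbb EX\ge\mu\,(\tfrac43\sigma-4\eta). \tag{13}$$

**Step 2: an exponential supermartingale.** For real $\lambda\notin(0,1)$, we claim that
$$d_t^{1-\lambda}\,\tilde d_t^{\lambda}\,\exp\Big(-128\,\lambda(\lambda-1)\sum_{i<t}h_i^2\Big)$$
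is a supermartingale. Condition on the past and on the unordered pair $\{g_t,1-g_t\}$, which determines $h_t$. Put $r=(2a_t+1)/4$ and $\tilde r=(2\tilde a_t+1)/4$, both in $[\frac14,\frac34]$. The mean multiplier of $d_t^{1-\lambda}\tilde d_t^\lambda$ is
$$r^{1-\lambda}\tilde r^\lambda+(1-r)^{1-\lambda}(1-\tilde r)^\lambda .$$
Its logarithm vanishes at $\lambda=0$ and $\lambda=1$. The second derivative of the logarithm is the variance of a two-valued variable, and is at most $\frac14(\operatorname{logit}r-\operatorname{logit}\tilde r)^2\le256h_t^2$. Outside $(0,1)$, the logarithm is thus at most $128\lambda(\lambda-1)h_t^2$, as claimed.

For $z>0$, take $\lambda=\frac12\pm\omega$ with $\omega=\sqrt{1/4+z/128}\ge\sqrt z/12$. Apply Fatou's lemma from time $\tau$, using the better sign:
$$\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-zS^2}\big]\le\mathbb E\Big[\sqrt{d_\tau\tilde d_\tau}\;e^{-\omega|\log(d_\tau/\tilde d_\tau)|}\Big]\le\mathbb E\Big[\tfrac{d_\tau+\tilde d_\tau}2\,e^{-\omega X}\Big].$$
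The variable $(d_\tau+\tilde d_\tau)/2$ has mean $1-\mu$ and is at least $1-\eta$. By concavity of $1-e^{-\omega x}$ on $[0,2\eta]$,
$$\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-zS^2}\big]\le1-\mu-(1-\eta)\,\frac{1-e^{-2\omega\eta}}{2\eta}\,\mathbb EX. \tag{14}$$

**Step 3: integration.** We have $\mathbb P(d_\infty\ne\tilde d_\infty)+\mathbb P(\mathcal B)\ge1-\mu$ and $\Psi(\infty)\le1$. By (13) and (14), the left side of the lemma is at least $(1-\mu)\Psi(\sigma)+\mu c_0I_\eta(\sigma)$, where
$$I_\eta(\sigma)=(1-\eta)(\tfrac43\sigma-4\eta)\int_1^\infty e^{-z\sigma^2}\,\frac{1-e^{-2\omega\eta}}{2\eta}\,z^{-1-\alpha/2}dz .$$
The fraction differs from $\omega$ by at most $\omega^2\eta$. So as $\eta\to0$, $I_\eta$ converges uniformly on $[\sigma_1,\sigma_*]$ to a limit that is at least $I(\sigma)\ge4.2\,\sigma^\alpha$. For small $\mu$, we get $c_0I_\eta\ge\Psi$ on this interval. ∎

### D.3 Stacking the groups

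Let $\delta>0$ be the distance of the given pair, and take $\mu$ from Lemma D.1 with $\sigma_1=\delta/2$. Let $u(k)$ be uniform on $2^k$ points. Define mixtures on disjoint unions by
$$u(k_1,\dots,k_J)=\mu\,u(k_1)\oplus(1-\mu)\,u(k_2,\dots,k_J),$$
and set
$$G_J(p,q)=\liminf_{k_1\to\infty}\cdots\liminf_{k_J\to\infty}\ \mathsf{Rej}_\infty\big(p\otimes u(k_1,\dots,k_J),\ q\otimes u(k_1,\dots,k_J)\big).$$
We prove by induction on $J$ that every pair of size $\sigma\ge\sigma_1$ satisfies
$$G_J(p,q)\ge\Psi(\sigma)-(1-\mu)^{J-1}. \tag{15}$$
This is trivial for $J=1$. For $\sigma\ge\sigma_*$, it follows from $\mathsf{Rej}_\infty\ge\mathrm{TV}$ and (12). Assume now that $J\ge2$ and $\sigma<\sigma_*$.

Fix $k_1$ and a number $n$ of layers. Let $A$ be the first group of variants, which carries the pair $(p\otimes u(k_1),\,q\otimes u(k_1))$ of size $\sigma$. Each later group has one block of $2^{k_j}$ equally likely variants per original token. In each such block, alter as few bit strings as possible so that all $2^n$ strings occur equally often.

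By the law of large numbers, the expected mass of altered tokens tends to zero as $\min_{j\ge2}k_j\to\infty$. Altering tokens of total mass $\xi$ moves the distribution after $n$ layers by at most $2\cdot3^n\xi$. This follows from Lemma 3.1, by comparing both runs with the run started from the distribution conditioned on the unaltered tokens. By Theorem 3.1 and the triangle inequality, the alteration changes $\mathbb E\,\mathsf{Rej}_\infty(P_n,Q_n)$ by $o(1)$.

With the altered bits, the process is exactly that of Section D.2. Up to a common relabeling, the two backgrounds after $n$ layers are $d_n\,p_n\otimes u'$ and $\tilde d_n\,q_n\otimes u'$. Here $u'=u(k_2-n,\dots,k_J-n)$,
$$p_n=p\otimes\bigotimes_{t<n}\mathrm{Bernoulli}\Big(\frac{a_t}{2a_t+1}\Big),$$
and $q_n$ is defined in the same way from $q$ and $\tilde a_t$. By Section D.1, the pair $(p_n,q_n)$ has size $(\sigma^2+\sum_{t<n}h_t^2)^{1/2}$.

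The remaining rejection rate is at least $|d_n-\tilde d_n|$. By Theorem 3.1, removing $A$ and renormalizing changes it by at most
$$\epsilon_n=200(1-d_n)^{1/16}+200(1-\tilde d_n)^{1/16}.$$
The bits on $A$ have finitely many outcomes. So the iterated lower limit over $k_2,\dots,k_J$ is at least
$$\mathbb E\max\big\{|d_n-\tilde d_n|,\ G_{J-1}(p_n,q_n)-\epsilon_n\big\}.$$
Apply the induction hypothesis and let $n\to\infty$. By Fatou's lemma, that iterated limit is at least
$$\mathbb P(d_\infty\ne\tilde d_\infty)+\mathbb E\big[\mathbf 1_{\mathcal B}\,\Psi\big(\sqrt{\sigma^2+S^2}\big)\big]-\mathbb P(\mathcal B)(1-\mu)^{J-2}.$$
Since $\mathbb P(\mathcal B)\le1-\mu$ and $k_1$ was arbitrary, Lemma D.1 gives (15).

Finally, apply (15) to the given pair with $\sigma=\delta/2$ and $J$ large. Some finite choice of $k_1,\dots,k_J$ then has rejection rate at least $\Psi(\delta/2)/2$. Restricting the integral defining $\Psi$ to $z\ge4/\delta^2$ shows that this is at least $c\,\delta^{19/20}$. ∎
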